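# Axiomatizing Concrete and Asymptotic Security Together in First-Order Conditional Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order logic of probability sequences is studied that expresses both concrete bounds and negligibility, with unrestricted negation, nesting, and quantification over a fixed domain. The bounds come from an ordered field of functions of the security parameter, comparable with the functions that define negligibility. A dichotomy is proved. If the powers of a single available bound define negligibility, then validity is $\Pi^1_1$-hard. In every other case, one finitary axiom system is sound and complete. In particular, with rational bounds, the logic is compact and axiomatizable under the super-polynomial semantics, but is not axiomatizable under $\epsilon$-semantics. A special case gives a complete axiomatization of Halpern's quantitative conditional logic, which he left open. Finally, if variables range over all sequences drawn from growing finite domains, validity is shown to be equivalent to truth in second-order arithmetic.

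## 1 Introduction

A proof that a protocol is secure typically uses two kinds of probabilistic statements. Some are *concrete*: a nonce is guessed with probability at most $2^{-n}$, or rewinding an adversary at worst squares its chance of success. Others are *asymptotic*: the probability of a forgery is negligible in the security parameter $n$, or a reduction loses only a polynomial factor. The two kinds are mixed freely, under quantifiers that range over adversaries and sessions. Can such reasoning be completely axiomatized?

For purely asymptotic statements, this question was taken up by Halpern (2008), following Datta et al. (2005). He evaluates a conditional $\varphi\to\psi$ in a sequence $(\Pr_1,\Pr_2,\ldots)$ of probability measures. Under *$\epsilon$-semantics* (Adams 1975; Goldszmidt, Morris, and Pearl 1993), it says that $\Pr_n(\neg\psi\mid\varphi)$ tends to 0. Under the *super-polynomial semantics*, the convergence must beat every inverse polynomial. Building on Friedman, Halpern, and Koller (2000), Halpern gives the same axioms for both. He also introduces conditionals $\varphi\to^r\psi$, which say that the error is eventually at most $r$, and translates qualitative derivations from universal assumptions into quantitative ones. For the quantitative language he gives only sound rules, and leaves open the problem of finding a complete system.

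Later logics for concrete security (Datta et al. 2015; Baelde et al. 2024) have sound proof systems that handle real protocols. Antoine and Baelde (2025) prove completeness for propositional logics of overwhelming truth. In the first-order case there is reason for pessimism, since first-order probability logic is highly undecidable (Abadi and Halpern 1994). The standard remedies are to let probabilities take values in other ordered fields (Bacchus 1990) or to use infinitary rules (Ognjanović and Rašković 2000). The closest system that I know of, due to Ikodinović et al. (2014), combines exact and approximate conditional probabilities by using both remedies.

I show here that neither remedy is needed for the super-polynomial semantics. The structures are Halpern's, with real-valued, countably additive measures. The language contains both of his conditionals, as well as arbitrary polynomials in probabilities, which can be compared exactly or asymptotically.

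The main result, Theorem 2.1, says exactly when this logic can be axiomatized. The answer depends on the field of functions allowed as coefficients and on the notion of negligibility. Assume that the two are comparable, in a sense made precise below. Then there is a finitary complete axiomatization, unless the powers of one coefficient define negligibility. In that case, validity is $\Pi^1_1$-hard for a suitable vocabulary. Here are some instances.

| coefficients | $\epsilon$-semantics | super-polynomial | super-quasi-polynomial |
|---|---|---|---|
| $\mathbb Q$ | $\Pi^1_1$-hard | axiomatizable | axiomatizable |
| $\mathbb Q(\log n,2^n)$ | $\Pi^1_1$-hard | axiomatizable | axiomatizable |
| $\mathbb Q(n,2^n)$ | $\Pi^1_1$-hard | $\Pi^1_1$-hard | axiomatizable |

Thus, the two semantics part ways once $\to$ and $\to^r$ are used together. To see why, suppose that for every adversary there is another that is eventually at least twice as likely to succeed. Then each success probability is eventually at most $2^{-j}$, for every $j$, so $\epsilon$-semantics declares the protocol secure. Yet adversary number $x$ might succeed with probability $\min(1,x/n)$. The inference is unsound for security, and it is inferences of this kind that make $\epsilon$-semantics unaxiomatizable.

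The completeness theorem has two further consequences. First, for the language of $\to$ and $\to^r$ with constant bounds, the probabilistic axioms reduce to five explicit schemes. For $\to^r$ alone, one of these suffices; this solves Halpern's problem. Second, with rational coefficients, an implication between formulas in which negligibility occurs only positively is valid under the super-polynomial semantics *if and only if* it has a concrete version with polynomial loss.

These results keep the domain fixed as $n$ grows. Cryptographers also quantify non-uniformly, over sequences of messages or session numbers. The last result shows that this cannot be axiomatized, even for domains of linear size. Validity for sentences with $k$ quantifier blocks, the first existential, is $\Pi^1_k$-complete.

Section 2 defines the logic and states the dichotomy. Section 3 proves the positive results, and Section 4 the negative ones.

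## 2 A First-Order Logic of Concrete and Asymptotic Bounds

"Eventually" means "for all sufficiently large $n$". Real sequences that eventually agree are identified, and an inequality between sequences is meant to hold eventually. When a value at a particular $n$ is needed, I use a fixed representative.

A *scale* is a list $b=(b_1,b_2,\ldots)$ of sequences with $2\le b_1$ and $b_k^2\le b_{k+1}$. A sequence $f$ is *feasible* if $|f|\le b_k$ for some $k$, and *negligible* if $|f|\le 1/b_k$ for all $k$. The three columns of the table correspond to the scales
$$b_k=2^{2^k},\qquad b_k=n^{2^k},\qquad b_k=2^{(\log n)^{k+1}}.$$

A *field of bounds* is a countable field $H$ of sequences, under the pointwise operations, that contains the rational constants and in which each nonzero element is eventually positive or eventually negative. It is *compatible* with $b$ if, for all $h\in H$ and all $k$, either $h\le b_k$ or $b_k\le h$. A sequence $h\ge2$ *generates* the scale if it is feasible and each $b_k$ is at most some power of $h$. Finally, $H$ is *effective* if its operations, its order, and feasibility of its elements are computable. All nine combinations in the table are compatible and effective, as can be seen by comparing leading terms.

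Fix a countable first-order vocabulary $\mathcal T$. The language $\mathcal L(H)$ is obtained from *true* and the atomic formulas by closing under $\neg$, $\wedge$, $\forall$, and the following construction. A *probability term* is a polynomial over $H$ in expressions $\Pr(\varphi)$, where the *arguments* $\varphi$ are formulas. A *probability formula* has one of the forms
$$[\theta],\qquad s\ll t,\qquad s\preceq t,$$
where $s$ and $t$ are probability terms and $\theta$ is a Boolean combination of inequalities between probability terms. There are no quantifiers over real numbers.

As in (Halpern 2008), a *PS structure* $M=(D,W,\pi,(\Pr_n)_n)$ has a domain $D$, a set $W$ of worlds, an interpretation $\pi(w)$ of $\mathcal T$ over $D$ for each world $w$, and a sequence of probability measures on $W$. Sets defined by formulas are assumed to be measurable. A valuation $V$ maps variables to $D$, and the first-order clauses for $(M,V,w)\models\varphi$ are the usual ones. The expression $\Pr(\varphi)$ denotes the sequence $\Pr_n(\{w:(M,V,w)\models\varphi\})$, so every probability term denotes a sequence. Independently of the world,

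- $[\theta]$ is true if $\theta$ holds eventually;
- $s\ll t$ is true if, for every $k$, eventually $b_k|s|\le|t|$;
- $s\preceq t$ is true if, for some $k$, eventually $|s|\le b_k|t|$.

The conditionals are abbreviations:
$$\varphi\to\psi\ \text{ is }\ \Pr(\varphi\wedge\neg\psi)\ll\Pr(\varphi),\qquad \varphi\to^r\psi\ \text{ is }\ [\Pr(\varphi\wedge\neg\psi)\le r\Pr(\varphi)].$$
I write $N\varphi$ for $\mathit{true}\to^0\varphi$, which says that $\varphi$ eventually has probability 1. The language goes well beyond conditionals. For example, $\forall x(\Pr(\mathit{Guess}(x))-\frac12\ll1)$ says that every adversary has negligible advantage, and $\forall x\exists y(\Pr(\mathit{Forge}(x))^2\preceq\Pr(\mathit{Invert}(y)))$ describes a rewinding reduction.

Given a set $\Lambda$ of first-order sentences, $\mathcal{PS}(\Lambda)$ is the class of PS structures all of whose worlds satisfy $\Lambda$. A formula is *valid* if it is true at every $(M,V,w)$ with $M\in\mathcal{PS}(\Lambda)$. A set of formulas is *satisfiable* if all its members are true at one such triple. The system AX in the following theorem is defined in the next section.

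**Theorem 2.1:** *Let $H$ be compatible with the scale.*

*(a) If no element of $H$ generates the scale, then AX is sound and complete for $\mathcal L(H)$ with respect to $\mathcal{PS}(\Lambda)$, for every $\Lambda$. If, in addition, $H$ is finitely generated, then every consistent set of formulas is satisfiable, so the logic is compact.*

*(b) If some element of $H$ generates the scale, then validity is $\Pi^1_1$-hard for a suitable finite vocabulary and $\Lambda=\emptyset$. This holds even if the only probability formulas used are unnested conditionals $\to$ and $\to^r$ with $r\in H$.*

In case (a), the valid formulas are recursively enumerable whenever $H$ is effective, $\mathcal T$ is computable, and $\Lambda$ is recursively enumerable. This does not conflict with the result of Abadi and Halpern, which concerns a single measure. In $\forall x[\theta]$, the point from which $\theta$ holds may depend on $x$, just as it depends on the adversary in the usual definitions of security.

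## 3 Axioms for Combined Reasoning

I first give the system for the full language and prove it complete. I then specialize it to conditionals, and finally use it to obtain concrete bounds. Throughout, $H$ is compatible with the scale.

### 3.1 The Full Language

The main axiom has an algebraic side condition. Let $\Theta(K,L)$ be a first-order formula in the language of ordered fields, with parameters from $H$. Say that $\Theta$ *holds generically* if there are an integer $c\ge1$, a feasible $h\ge1$ in $H$, and a $g$ that is either $\infty$ or a positive infeasible element of $H$, with the following property. For all large $n$, with the parameters evaluated at $n$, $\Theta(K,L)$ is true of all reals $K,L$ such that
$$h(n)\le K,\qquad K^c\le L,\qquad L^c\le g(n).\tag{1}$$

By compatibility, $g\ge b_j$ for every $j$. Hence:

(∗) If $b_k\ge h$ and $m$ is sufficiently large, then $K=b_k(n)$ and $L=b_m(n)$ eventually satisfy (1).

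The next lemma is a dominant-term argument of a kind familiar from real closed valued fields (Cherlin and Dickmann 1983).

**Lemma 3.1:** *Exactly one of $\Theta$ and $\neg\Theta$ holds generically. If $H$ is effective, it is decidable which.*

**Proof:** By (∗), they cannot both hold generically. Formulas that hold generically are closed under conjunction: take the larger $h$, the larger $c$, and the smaller $g$. By Tarski's quantifier elimination, it therefore suffices to show that a nonzero polynomial $\sum a_{ij}K^iL^j$ over $H$ generically has a fixed sign, and to compute that sign.

Suppose that the polynomial has $q$ nonzero terms and degree at most $d$ in each variable. Divide it by the largest $|a_{ij}|$. Call a nonzero coefficient *major* if its reciprocal is feasible, and *minor* otherwise. Some coefficient is $\pm1$, and so is major. Let $a=a_{ij}$ be the major coefficient for which $(j,i)$ is lexicographically greatest. Put $h=q/|a|$ and $c=2d+1$. Let $g$ be the least value of $1/|a'|$ over the minor coefficients $a'$, or $\infty$ if there are none.

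Assume (1). Every other major term has absolute value at most $K^iL^j/K$, since $L\ge K^{d+1}$. Every minor term has absolute value at most $L^{2d}/g\le1/K$. So each of the other $q-1$ terms is at most $1/q$ times $|a|K^iL^j$ in absolute value, and the polynomial has the sign of $a$. ∎

For a probability formula $\alpha$ and reals $u,v$, define the condition $\alpha\langle u,v\rangle$ to be
$$\theta\ \text{ if }\alpha\text{ is }[\theta];\qquad u|s|\le|t|\ \text{ if }\alpha\text{ is }s\ll t;\qquad |s|\le v|t|\ \text{ if }\alpha\text{ is }s\preceq t.$$

Consider an implication $\alpha_1\wedge\dots\wedge\alpha_l\Rightarrow\alpha$ between probability formulas, where $l\ge0$. Its arguments are Boolean combinations of finitely many *prime* formulas, that is, atomic, quantified, or probability formulas. As in (Fagin, Halpern, and Megiddo 1990), introduce a real variable $p_a$ for each truth assignment $a$ to these prime formulas, and read $\Pr(\varphi)$ as $\sum_{a\models\varphi}p_a$. The *test* of the implication is the following formula $\Theta(K,L)$:

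> every probability vector $p$ that satisfies $\alpha_1\langle L,K\rangle,\ldots,\alpha_l\langle L,K\rangle$ also satisfies $\alpha\langle K,L\rangle$.

For first-order reasoning, I treat probability formulas as predicates. For each probability formula $\gamma$ with free variables $\bar x$, let $R_\gamma$ be a new predicate symbol, and let $\mathcal R$ be the set of these symbols. Let $\varphi^*$ be the result of replacing each outermost probability subformula $\gamma$ of $\varphi$ by $R_\gamma(\bar x)$. Let *Sub* consist of the universal closures of the formulas $R_\gamma(\bar y)\Leftrightarrow(\gamma')^*$, where $\gamma'$ results from $\gamma$ by renaming bound variables and substituting the variables $\bar y$ for $\bar x$ without capture.

A formula is *rigid* if it is built from probability formulas and equalities between variables, using connectives and quantifiers. Given *Sub*, every first-order formula over $\mathcal R$ is equivalent to $\rho^*$ for some rigid $\rho$.

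The system AX has the following axioms and rules.

- **FO.** $\varphi$, if $\varphi^*$ follows from $\Lambda\cup\mathit{Sub}$ in first-order logic.
- **RIG.** $\rho\Rightarrow N\rho$, if $\rho$ is rigid.
- **CON.** $\neg N\mathit{false}$.
- **ASY.** $\alpha_1\wedge\dots\wedge\alpha_l\Rightarrow\alpha$, if its test holds generically.
- **MP.** From $\varphi$ and $\varphi\Rightarrow\psi$ infer $\psi$.
- **Gen.** From $\varphi$ infer $\forall x\varphi$.
- **Nec.** From $\varphi$ infer $N\varphi$.

RIG extends axioms C5 and F5 of (Halpern 2008) to quantified formulas. For effective $H$, the instances of ASY form a decidable set, by Lemma 3.1. A set of formulas is *consistent* if no finite conjunction of its members has a provable negation.

Since $N\rho\wedge N(\rho\Rightarrow\varphi)\Rightarrow N\varphi$ is an instance of ASY, RIG and Nec give the following derived rule:
$$\text{if }\rho\text{ is rigid and }\vdash\rho\Rightarrow\varphi,\text{ then }\vdash\rho\Rightarrow N\varphi.\tag{2}$$

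**Lemma 3.2:** *AX is sound.*

**Proof:** For FO, expand each world by interpreting $R_\gamma$ as the set of tuples that satisfy $\gamma$. The expansion satisfies $\Lambda\cup\mathit{Sub}$, and satisfies $\varphi^*$ exactly when the world satisfies $\varphi$. RIG is valid because the truth of a rigid formula does not depend on the world. CON and the rules are immediate.

For ASY, suppose that the premises are true. Take any $k$ so large that $b_k\ge h$ and $b_k$ witnesses each premise of the form $s\preceq t$. Take $m$ as in (∗). The conditions $\alpha_i\langle b_m,b_k\rangle$ hold eventually, and hence so does $\alpha\langle b_k,b_m\rangle$. As $k$ can be arbitrarily large, $\alpha$ is true, whichever form it has. ∎

The completeness proof has two steps. The first constructs enough worlds over one domain, and the second constructs the measures. For the first I use Robinson's joint consistency theorem (see Chang and Keisler 1990): if two consistent theories contain the same complete theory in their common vocabulary, then their union is consistent.

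Let *Th* consist of $\Lambda\cup\mathit{Sub}$ and the universal closures of all $\varphi^*$ such that $\vdash\varphi$.

**Lemma 3.3:** *If $\Sigma$ is consistent, then there are a countable $\mathcal R$-structure $\mathfrak D$ and a countable set $W$ of expansions of $\mathfrak D$ to $\mathcal R\cup\mathcal T$, all satisfying $\Lambda$, such that*

*(a) some $w_0\in W$ satisfies Th and, under some valuation, $\Sigma^*$;*

*(b) for every formula $\varphi(\bar x)$ and tuple $\bar d$, if $(N\neg\varphi)^*(\bar d)$ is false in $\mathfrak D$, then $\varphi^*(\bar d)$ is true in some $w\in W$.*

**Proof:** By Gen, FO, and MP, a first-order refutation of $\mathit{Th}\cup\Sigma^*$ would make $\Sigma$ inconsistent. So this set has a countable model $\mathfrak A_0$. Let $\mathcal T_0=\mathcal T,\mathcal T_1,\ldots$ be disjoint copies of $\mathcal T$. I construct countable structures $\mathfrak A_i$ for $\mathcal R\cup\mathcal T_0\cup\dots\cup\mathcal T_i$, each an elementary extension of its predecessor in the predecessor's vocabulary.

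A *request* at stage $i$ is a pair $(\varphi,\bar d)$ such that $(N\neg\varphi)^*(\bar d)$ is false in $\mathfrak A_i$. Given a request, let $E$ be the elementary diagram of the $\mathcal R$-reduct of $\mathfrak A_i$. I claim that $E\cup\Lambda\cup\{\varphi^*(\bar d)\}$ is consistent.

If it is not, then there are a rigid formula $\rho(\bar x,\bar y)$ and a tuple $\bar e$ such that $\rho^*(\bar d,\bar e)$ holds in $\mathfrak A_i$ and $\Lambda\cup\mathit{Sub}$ entails $\rho^*\Rightarrow\neg\varphi^*$. (Any equalities among the entries of $\bar d$ are included in $\rho$.) By FO and (2), $\vdash\rho\Rightarrow N\neg\varphi$. Since $\mathfrak A_i$ satisfies *Th*, it satisfies $(N\neg\varphi)^*(\bar d)$, a contradiction.

Now rewrite $E\cup\Lambda\cup\{\varphi^*(\bar d)\}$ with $\mathcal T_{i+1}$ in place of $\mathcal T$. This theory and the elementary diagram of $\mathfrak A_i$ both contain $E$, which is complete in their common vocabulary. Let $\mathfrak A_{i+1}$ be a countable model of their union.

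Each stage has countably many requests, and they remain requests at later stages. By dovetailing, all of them can be served. Let $\mathfrak D$ be the union of the $\mathcal R$-reducts, and let $w_i$ expand $\mathfrak D$ by the union of the interpretations of $\mathcal T_i$. By the elementary chain theorem, $W=\{w_0,w_1,\ldots\}$ is as required. ∎

Say that $H$ *leaves a gap* if there is a single $k_0$ such that $h\le b_{k_0}$ for all feasible $h\in H$.

**Theorem 3.4:** *If $H$ leaves a gap, then every consistent set $\Sigma$ is satisfiable. Moreover, $D$ and $W$ can be taken to be countable, and each $\Pr_n$ to have finite support.*

**Proof:** Take $\mathfrak D$ and $W$ from Lemma 3.3. An *instance* is a probability formula $\gamma$ together with values $\bar d$ for its free variables. It is *accepted* if $R_\gamma(\bar d)$ holds in $\mathfrak D$, and *rejected* otherwise. Given $n$ and a measure $\mu$ on $W$, evaluate the terms of an instance by taking the coefficients at $n$ and reading $\Pr(\varphi)$ as $\mu(\{w:w\models\varphi^*(\bar d)\})$.

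*Claim.* Let $A$ be a finite set of accepted instances and $\gamma$ a rejected instance. If $m$ is sufficiently large, then for all large $n$ there is a finitely supported probability measure on $W$ that satisfies $\alpha\langle b_m(n),b_{k_0}(n)\rangle$ for all $\alpha\in A$ and violates $\gamma\langle b_{k_0}(n),b_m(n)\rangle$.

To prove this, use *Sub* to rename variables so that all these instances are formulas under one valuation. For each truth assignment $a$ to the prime formulas of their arguments, let $\chi_a$ be the conjunction that describes $a$. Add to $A$ every accepted formula $N\neg\chi_a$. This introduces no new prime formulas.

The translation of $\bigwedge A\Rightarrow\gamma$ is false in $w_0$, so this implication is not an instance of ASY. By Lemma 3.1, the negation of its test holds generically. Whatever $h$ witnesses this, we have $h\le b_{k_0}$. So, by (∗), for sufficiently large $m$ and all large $n$, some probability vector $p$ has the required properties. If $p_a>0$, then $N\neg\chi_a$ is rejected, so by Lemma 3.3(b) some world satisfies $\chi_a^*$. Give that world mass $p_a$. This proves the claim.

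List the accepted instances as $\alpha_1,\alpha_2,\ldots$. List the rejected instances as $\gamma_1,\gamma_2,\ldots$, with each occurring infinitely often; by CON, there is at least one. Apply the claim to $\{\alpha_1,\ldots,\alpha_j\}$ and $\gamma_j$, obtaining $m_j\ge j$ and measures for all $n\ge n_j$. Increase the $n_j$ so that $n_1<n_2<\cdots$ and so that $b_k(n)\le b_{m_j}(n)$ whenever $k\le j$ and $n\ge n_j$. For $n_j\le n<n_{j+1}$, let $\Pr_n$ be the measure given by the $j$th application. For $n<n_1$, put all the mass on $w_0$.

With these measures, exactly the accepted instances meet their truth conditions.

- An accepted $[\theta]$ holds from some block on. A rejected one fails on infinitely many blocks.
- For an accepted $s\ll t$ and any $k$, we have $b_k|s|\le b_{m_j}|s|\le|t|$ on all sufficiently late blocks $j$. For a rejected one, $b_{k_0}|s|>|t|$ on infinitely many blocks.
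- An accepted $s\preceq t$ is witnessed by $k_0$. For a rejected one and any $k$, we have $|s|>b_{m_j}|t|\ge b_k|t|$ on infinitely many blocks $j$.

Let $M$ be the resulting PS structure. By induction on $\varphi$, $(M,V,w)\models\varphi$ iff $w$ satisfies $\varphi^*$ under $V$. The only nontrivial case is that of a probability formula. There the induction hypothesis identifies the sets defined by the arguments, and the three observations above apply. By Lemma 3.3(a), $\Sigma$ is satisfied at $w_0$. ∎

The schedule that revisits each rejected formula infinitely often comes from the proof of Theorem 3.1 in (Halpern 2008). The gap is what makes it work here. As more concrete constraints are imposed, the probability of a counterexample may have to shrink, but it never has to shrink below the fixed threshold $1/b_{k_0}$.

**Proof of Theorem 2.1(a):** I first show that every finitely generated subfield $H_0$ of $H$ leaves a gap. Suppose not. By compatibility, every $b_k$ is then at most some feasible element of $H_0$. Let $h_0=2$. Given a feasible $h_i\ge2$ in $H_0$, some $b_k$ is above all powers of $h_i$, since $h_i$ does not generate the scale. Choose a feasible $h_{i+1}\ge b_k$ in $H_0$.

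Each $h_{i+1}$ exceeds all powers of $h_i$. So in any nonzero rational polynomial in $h_1,h_2,\ldots$, one monomial dominates the rest. These elements are therefore algebraically independent, which is impossible in a finitely generated field.

Theorem 3.4 now gives the claim about finitely generated $H$. In general, a formula $\varphi$ belongs to $\mathcal L(H_0)$ for some finitely generated $H_0$, and the axioms for $H_0$ are among those for $H$. If $\varphi$ is not provable, then Theorem 3.4, applied to $H_0$, shows that $\neg\varphi$ is satisfiable. Soundness is Lemma 3.2. ∎

### 3.2 Conditionals with Constant Bounds

Now let $H$ be a countable field of real constants. Let $\mathcal L_C^+$ be the sublanguage whose only probability formulas are $\varphi\to\psi$ and $\varphi\to^r\psi$, for $r\in H\cap[0,1]$. Omitting $\to$ gives Halpern's quantitative language $\mathcal L_{C,q}$. (He allows all real $r$, but each formula mentions only finitely many.) For these languages, ASY can be replaced by explicit axioms.

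Given a truth assignment, the *excess* of $\varphi\to^r\psi$ is $1-r$ if $\varphi\wedge\neg\psi$ is true, $-r$ if $\varphi\wedge\psi$ is true, and 0 otherwise. The conditional says that the expected excess is eventually at most 0. Write $\varphi\sqsubseteq_r\psi$ for $(\varphi\vee\psi)\to^r\psi$, which says that $(1-r)\Pr(\varphi\vee\psi)\le\Pr(\psi)$.

- **LIN.** $\alpha_1\wedge\dots\wedge\alpha_l\Rightarrow\alpha$, for quantitative conditionals with excesses $e_1,\ldots,e_l,e$, if there are $\lambda_i\ge0$ such that $e\le\sum_i\lambda_ie_i$ under every truth assignment.
- **REF.** $\varphi\to\varphi$.
- **QC.** $(\varphi_1\to\psi_1)\wedge(\varphi_2\to\psi_2)\Rightarrow\big((\varphi_1\vee\varphi_2)\to((\varphi_1\Rightarrow\psi_1)\wedge(\varphi_2\Rightarrow\psi_2))\big)$.
- **APP.** $(\varphi\to\psi)\Rightarrow(\varphi\to^r\psi)$, if $r>0$.
- **RED.** $(\varphi\to\psi)\wedge\big((\varphi'\wedge\neg\psi')\sqsubseteq_r(\varphi\wedge\neg\psi)\big)\wedge(\varphi\sqsubseteq_r\varphi')\Rightarrow(\varphi'\to\psi')$, if $r<1$.

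QC is the quasi-conjunction rule of Adams (1975). Schemes based on linear duality, like LIN, are familiar in propositional probability logic (see, for example, Paris and Simmonds 2009). RED says that a reduction with constant loss preserves security.

**Theorem 3.5:** *With ASY replaced by these five schemes, AX is sound and complete for $\mathcal L_C^+$ under the super-polynomial semantics. With ASY replaced by LIN alone, it is sound and complete for $\mathcal L_{C,q}$. In both cases, every consistent set is satisfiable.*

**Proof:** LIN is sound by linearity of expectation, and REF and APP are clearly sound. In QC, the error of the conclusion is at most the sum of the errors of the premises. In RED, it is at most $(1-r)^{-2}$ times the error of $\varphi\to\psi$.

The constants leave a gap in the super-polynomial scale. The proofs of Lemma 3.3 and Theorem 3.4 can be carried out within either sublanguage, since the only probability formulas they introduce have the form $N\varphi$. So it suffices to derive every instance of ASY that lies in the sublanguage.

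Fix such an instance, and identify formulas with sets of truth assignments. Let $P$ be the polyhedral cone of nonnegative vectors that satisfy its quantitative premises. Let its qualitative premises be $\varphi_i\to\psi_i$, for $i\in I_1$. Put $A_i=\varphi_i\wedge\neg\psi_i$ and $B_i=\varphi_i$. Let $P_\epsilon$ consist of those $p\in P$ with $p(A_i)\le\epsilon\,p(B_i)$ for all $i$. By Farkas' lemma, an implication between quantitative conditionals that holds for all nonnegative vectors is an instance of LIN.

Suppose that the conclusion is quantitative. Since the test holds generically, the conclusion holds throughout $P_\epsilon$ for some rational $\epsilon\in(0,1]$. It therefore follows by APP and LIN. If there are no qualitative premises, APP is not needed. This settles the case of $\mathcal L_{C,q}$.

Now suppose that the conclusion is $\varphi'\to\psi'$. Put $A'=\varphi'\wedge\neg\psi'$ and $B'=\varphi'$. The test gives:
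$$\text{for each }\delta>0\text{ there is }\epsilon>0\text{ such that }p(A')\le\delta\,p(B')\text{ on }P_\epsilon.\tag{3}$$

I use a version of the tolerance procedure of Goldszmidt and Pearl (1991), with vectors of $P$ in place of worlds. Write $A_I$ and $B_I$ for the unions over $i\in I$. Given $I_j$, look for $p^j\in P$ with $p^j(A_{I_j}\cup B')=0$ and $p^j(B_{I_j})>0$. If there is one, let $I_{j+1}=\{i\in I_j:p^j(B_i)=0\}$. The sets strictly decrease, so the search fails at some $I=I_s$. Thus, on $P$,
$$p(A_I\cup B')=0\ \text{ implies }\ p(B_I)=0.\tag{4}$$
I claim that also, on $P$,
$$p(A_I)=0\ \text{ implies }\ p(A')=0.\tag{5}$$

Otherwise, let $p^s$ be a counterexample, and consider $p=\sum_{j\le s}t^jp^j\in P$ as $t$ decreases to 0. For $i\in I$ we have $p(A_i)=0$. For $i\in I_j\setminus I_{j+1}$ with $j<s$, we have $p(A_i)=O(t^{j+1})$, while $p(B_i)\ge t^jp^j(B_i)>0$. So for each $\epsilon>0$, $p\in P_\epsilon$ when $t$ is small. But $p(A')/p(B')$ is the positive constant $p^s(A')/p^s(B')$, contradicting (3).

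Applying (4) and (5) to the finitely many generators of $P$ gives an integer $\kappa\ge1$ such that, throughout $P$,
$$p(B_I)\le\kappa\big(p(A_I)+p(B')\big),\qquad p(A')\le\kappa\,p(A_I).$$

Repeated use of QC yields a conditional $\varphi\to\psi$ for which $\varphi$ defines $B_I$ and $\varphi\wedge\neg\psi$ defines $A_I$. (If $I$ is empty, use $\mathit{false}\to\mathit{false}$.) APP yields $\varphi\to^{1/(2\kappa)}\psi$. Every $p\in P$ that satisfies this last conditional has $p(B_I)\le2\kappa\,p(B')$. So LIN yields the other two premises of RED, with $r=1-1/(2\kappa+1)$, and RED yields $\varphi'\to\psi'$. ∎

### 3.3 Obtaining Concrete Bounds

In this subsection, $H=\mathbb Q$. A formula is *quantitative* if it contains neither $\ll$ nor $\preceq$. It is *positive* if it is built using $\wedge,\vee,\forall,\exists$ from quantitative formulas and from formulas $s\ll t$ whose arguments are quantitative. For a positive $\Phi$ and a sequence $\delta$, let $\Phi^\delta$ be the statement obtained by reading each $s\ll t$ as "eventually $|s|\le\delta|t|$". If $\delta$ is given by a nonnegative probability term, then $\Phi^\delta$ is a quantitative formula.

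**Theorem 3.6:** *For positive $\Phi,\Psi\in\mathcal L(\mathbb Q)$, the following are equivalent:*

*(a) $\vdash\Phi\Rightarrow\Psi$;*

*(b) $\Phi\Rightarrow\Psi$ is valid under the super-polynomial semantics;*

*(c) there is an integer $c\ge1$ such that $\Phi^{\delta^c}\Rightarrow\Psi^\delta$ is valid for every sequence $\delta$ with values in $(0,1/2]$.*

**Proof:** Theorem 2.1(a) gives the equivalence of (a) and (b).

Suppose that (a) holds and (c) fails. Take new 0-ary predicate symbols $E_1,E_2$, and write $\epsilon=\Pr(E_1)$ and $\delta=\Pr(E_2)$. Consider the set of quantitative formulas
$$\{\Phi^\epsilon,\ \neg\Psi^\delta,\ [0<\delta\le1/2]\}\cup\{[\epsilon\le\delta^c]:c\ge1\}.$$
Each finite subset is satisfiable: take a counterexample to (c) for a large $c$, and form its product with a four-point space that gives $E_1$ and $E_2$ the required probabilities. By compactness, the whole set is true at some $(M,V,w)$.

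Now evaluate formulas in $M$ using the scale $b_k=\delta^{-2^k}$. This does not affect quantitative formulas. AX over $\mathbb Q$ is the same system for every scale, and is sound for every scale, because all rationals are feasible and so $g=\infty$ in (1). In the new scale, $\epsilon$ is negligible, so $\Phi^\epsilon$ implies $\Phi$ by positivity. Hence $\Psi$ is true. As $1/b_1\le\delta$, so is $\Psi^\delta$, a contradiction.

Conversely, suppose that (c) holds and (a) fails. By Theorem 3.4, $\Phi\wedge\neg\Psi$ has a model with a countable domain under the super-polynomial semantics. Let $f_1,f_2,\ldots$ be the ratios $|s|/|t|$ for the true instances $s\ll t$, taken to be 0 where $t=0$. These have a common negligible bound (cf. Bellare 2002). Indeed, choose $n_1<n_2<\cdots$ with $f_i(n)\le n^{-j}$ for $i\le j$ and $n\ge n_j$, and put $\epsilon(n)=n^{-j}$ for $n_j\le n<n_{j+1}$.

Then $\Phi^\epsilon$ holds. By (c), $\Psi^\delta$ holds for $\delta=\min(1/2,\epsilon^{1/c})$. Since $\delta$ is negligible, $\Psi$ holds, a contradiction. ∎

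Taking all sequences in (c) to be constant gives a guarantee for a single probability space, and so for a single key length. Assumptions that hold with error $\delta^c$ yield the conclusion with error $\delta$. If $\Lambda$ is recursively enumerable, a suitable $c$ can be found by searching for a proof of the implication in (c), with $\delta=\Pr(E_2)$ and $[0<\delta\le1/2]$ as an added hypothesis. The exponent cannot always be 1, as is shown by
$$[\Pr(A)^2\le\Pr(B)]\wedge(\Pr(B)\ll1)\Rightarrow(\Pr(A)\ll1).$$

## 4 Limits on Axiomatization

### 4.1 Bounds That Generate the Scale

**Proof of Theorem 2.1(b):** Let $h\in H$ generate the scale. We may assume that $h(n)\ge2$ for all $n$. The vocabulary consists of relation symbols $<$, *Add*, and *Mul*, and unary predicates $X$ and $A$.

For a first-order sentence $\sigma$ that does not mention $A$, let $\sigma^N$ be the result of prefixing $N$ to each atomic formula other than an equality. In a PS structure, the formulas $NR(\bar x)$ define an ordinary structure $\mathfrak N$ on $D$, and $\sigma^N$ says that $\mathfrak N\models\sigma$.

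Let $\sigma_0$ axiomatize, in relational form, the nonnegative parts of discretely ordered rings. Let *Std* be the conjunction of $\sigma_0^N$ with
$$\forall x\forall y\Big(N(x<y)\Rightarrow\big(A(y)\to^0A(x)\big)\wedge\big(A(x)\to^{1/h}\neg A(y)\big)\Big)$$
and $\forall x\,\neg(\mathit{true}\to\neg A(x))$.

In a model of *Std*, if $x<y$ in $\mathfrak N$, then eventually $\Pr(A(y))\le\Pr(A(x))/h$. If $y$ had infinitely many predecessors, then $\Pr(A(y))$ would be eventually at most $h^{-j}$ for each $j$. It would thus be negligible, which the last conjunct forbids. So $\mathfrak N$ is the standard model of arithmetic, expanded by a set $X$.

Every such expansion arises in this way. Take $D=W=\mathbb N$, and interpret the arithmetic symbols and $X$ as desired in all worlds. Let $A(x)$ hold at world $i$ iff $x\le i$, and let $\Pr_n(\{i\})=(1-1/h(n))h(n)^{-i}$. Then $\Pr(A(x))=h^{-x}$, which is not negligible, and *Std* holds.

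Thus $\mathit{Std}\Rightarrow\sigma^N$ is valid iff $(\mathbb N,X)\models\sigma$ for all $X\subseteq\mathbb N$. The set of such $\sigma$ is $\Pi^1_1$-complete. ∎

The constant 2 generates the scale of $\epsilon$-semantics. So under that semantics, the three connectives $\to$, $\to^0$, and $\to^{1/2}$ already have an unaxiomatizable logic.

### 4.2 Growing Domains

A *growing structure* is a sequence of tuples $(D_n,W_n,\pi_n,\Pr_n)$, where $D_n$ and $W_n$ are finite and nonempty. Some symbols of the vocabulary are designated as *deterministic*. Their interpretation may depend on $n$, but not on the world.

Formulas are now built by connectives and quantifiers from conditionals $\varphi\to\psi$ with $\varphi$ and $\psi$ first-order. Quantifiers outside conditionals range over all sequences $x\in\prod_nD_n$. The *error* of $\varphi\to\psi$ at $n$ is $\Pr_n(\neg\psi\mid\varphi)$, computed in the $n$th tuple with each free variable $x$ given the value $x_n$. The error is 0 if $\Pr_n(\varphi)=0$. The conditional is true if its error is negligible. In this subsection, $N\varphi$ abbreviates $\neg\varphi\to\mathit{false}$, which again says that $\varphi$ eventually has probability 1.

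Let $\beta=2$ for $\epsilon$-semantics and $\beta=n+1$ for the super-polynomial semantics. In both cases, "negligible" means eventually at most $\beta^{-m}$, for every $m$. A *$\Sigma_k$ sentence* has $k$ alternating blocks of quantifiers, the first existential, followed by a Boolean combination of conditionals.

Finiteness of the domains already rules out a recursive axiomatization, by Trakhtenbrot's theorem. One might still hope for completeness relative to an oracle for first-order reasoning about finite structures. The next theorem shows that not even an oracle for all of first-order arithmetic suffices.

**Theorem 4.1:** *There is a finite vocabulary, with all symbols but one deterministic, such that under either semantics and for each $k\ge1$, the set of $\Sigma_k$ sentences valid in growing structures is $\Pi^1_k$-complete. Validity of arbitrary sentences is many-one equivalent to truth in second-order arithmetic. The same holds if only structures with $|D_n|\le n+1$ are allowed.*

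The idea is to express "$x_n$ tends to infinity". Unboundedness is known to lead to every projective level in monadic logic on infinite words (Hummel and Skrzypczak 2012). Here, however, formulas cannot compare different values of $n$, so a different encoding is needed.

The deterministic symbols are $<$, *Add*, *Mul*, *Bit*, and a constant $\mathbf a$. The remaining symbol is a constant $\mathbf c$. The relation $\mathit{Bit}(t,x)$ is to say that bit $t$ of $x$ is 1. The usual recursion equations give a sentence *Arith* whose finite models are the sets $\{0,\ldots,M\}$ with the intended relations.

Write $\mathit{Inf}(x)$ for $\mathit{true}\to(\mathbf c<x)$. Let $\Gamma$ be the conjunction of the following sentences, where the arithmetic comparisons are expressed relationally and have their meaning in $\mathbb N$.

- **G0.** $N\mathit{Arith}\wedge(\mathit{true}\to\exists z(\mathbf c<z))$.
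- **G1.** $\forall x\forall y\big(\mathit{Inf}(y)\wedge N(y\le(x+1)^2)\Rightarrow\mathit{Inf}(x)\big)$.
- **G2.** $\forall x\forall z\big(\mathit{Inf}(x)\Rightarrow((\mathbf c\ge z)\to(\mathbf c<z+x))\big)$.

In a model of $\Gamma$, identify $D_n$ with $\{0,\ldots,M_n\}$ for large $n$, and put $\tau_n(z)=\Pr_n(\mathbf c\ge z)$. Then $\mathit{Inf}(x)$ says that $\tau_n(x_n)$ is negligible. By G0, this holds for the sequence $M=(M_n)$.

**Lemma 4.2:** *$\Gamma$ has a model with $M_n=n$, in which $\mathbf a$ can be chosen arbitrarily. In every model of $\Gamma$, $\mathit{Inf}(x)$ holds iff $x_n$ tends to infinity. In particular, $M_n$ tends to infinity.*

**Proof:** For the first claim, take one world for each value of $\mathbf c$, with $\tau_n(z)=\beta^{-z}$ for $z\le n$. Then $\mathit{Inf}(x)$ holds iff $x_n$ tends to infinity, which gives G0 and G1. The last conditional in G2 has error at most $\beta^{-x_n}$, so G2 holds too.

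Now take any model of $\Gamma$, and suppose that $\mathit{Inf}(x)$ holds. By repeated use of G1, $\mathit{Inf}(\max(x-j,0))$ holds for each constant $j$. Since $\tau_n(0)=1$, it follows that eventually $x_n>j$.

For the converse, let $\ell_n$ be the largest $\ell\ge0$ such that $\ell^2\le M_n$ and $\tau_n(\ell^2)\ge\beta^{-\ell}$. I claim that $\ell_n$ is bounded. If not, then $\ell_n$ is positive and tends to infinity along some infinite set $S$. On $S$, put $x_n=\ell_n$ and $y_n=\min((\ell_n+1)^2,M_n)$. Elsewhere, put $x_n=y_n=M_n$. By the maximality of $\ell_n$, for $n\in S$,
$$\tau_n(y_n)\le\max\big(\beta^{-\ell_n-1},\tau_n(M_n)\big).$$
So $\mathit{Inf}(y)$ holds, and by G1 so does $\mathit{Inf}(x)$. On the other hand, for $n\in S$,
$$\prod_{i<\ell_n}\frac{\tau_n((i+1)\ell_n)}{\tau_n(i\ell_n)}=\tau_n(\ell_n^2)\ge\beta^{-\ell_n}.$$
Some factor is thus at least $1/\beta$. Taking $z_n=i\ell_n$ for that factor contradicts G2.

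So $\ell_n$ is bounded. If $x_n$ tends to infinity, then eventually $j=\lfloor\sqrt{x_n}\rfloor$ exceeds $\ell_n$, and $\tau_n(x_n)\le\tau_n(j^2)<\beta^{-j}$. Hence $\mathit{Inf}(x)$ holds. ∎

**Proof of Theorem 4.1:** For the lower bound, I use the normal form for set quantifiers (see Rogers 1967). Every $\Sigma^1_k$ sentence is effectively equivalent to one of the form $\exists X_1\forall X_2\cdots X_k\,B$, where the $X_l$ range over subsets of $\mathbb N$ and $B$ is
$$\forall i\exists j\,\rho(i,j,\bar X)\ \text{ if }k\text{ is odd},\qquad \exists i\forall j\,\neg\rho(i,j,\bar X)\ \text{ if }k\text{ is even}.$$
Here $\rho$ is a relational arithmetic formula whose quantifiers are bounded by $j$.

View this as a game. Players I and II alternately choose $X_1,\ldots,X_k$. The player whose turn is next then chooses $i$, and wins iff no $j$ satisfies $\rho(i,j,\bar X)$. The sentence is true iff I has a winning strategy, and otherwise II has one.

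I simulate this game in the logic. Player I's first move is a model of $\Gamma$; it determines $x_1=\mathbf a$, and $S_1$ is the set of all indices. For $2\le l\le k+1$, move $l$ is a pair of sequences $(s_l,x_l)$. Let $\sigma_l$ be $s_2\ne0\wedge\dots\wedge s_l\ne0$, and let $S_l$ be the set of $n$ at which it holds. Thus a move may shrink the current set of indices arbitrarily. For $l\le k$, the move is *legal* if $S_l$ is infinite, which is expressed by $\neg N\neg\sigma_l$. The last player wins iff the following formula *Win* holds:
$$\neg\big(\sigma_{k+1}\to(\mathbf c<x_{k+1})\big)\ \wedge\ \big(\sigma_{k+1}\to\forall j\le\mathbf c\ \neg\rho(x_{k+1},j,x_1,\ldots,x_k)\big).$$
In $\rho$, the formula $t\in X_l$ is read as $\mathit{Bit}(t,x_l)$.

Let $j_n$ be the least $j\le M_n$ that satisfies this instance of $\rho$ at $n$, or $M_n$ if there is none. Apply Lemma 4.2 to the sequences $x_{k+1}$ and $(j_n)$, changed to $M_n$ outside $S_{k+1}$. It shows that *Win* holds iff

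(i) $x_{k+1}$ takes some value infinitely often on $S_{k+1}$, and

(ii) $j_n$ tends to infinity along $S_{k+1}$.

The statement that I wins after the first move is a sentence $\Psi$ with $k$ quantifier blocks, one for each remaining move, the first universal. Since $\Gamma$ is universal, $\neg(\Gamma\wedge\Psi)$ is equivalent to a $\Sigma_k$ sentence. It remains to show that the winner of the original game also wins the simulation. For then this $\Sigma_k$ sentence is valid iff the $\Sigma^1_k$ sentence is false.

Say that $x$ *converges to $X$ along $S$* if, for each $t$ and all large $n\in S$, bit $t$ of $x_n$ is 1 iff $t\in X$. Every sequence converges along some infinite subset of any infinite set. Since $M_n$ tends to infinity, every $X$ is the limit of some sequence.

The winner plays as follows. She shrinks the current set to an infinite subset along which her opponent's last sequence converges, and treats the limit as his move in the original game. She then plays a sequence that converges to her winning reply. If she moves first, she uses the model of Lemma 4.2, with $\mathbf a$ converging to $X_1$. There are two cases.

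- She moves last. After her final shrinking, $x_1,\ldots,x_k$ converge to $\bar X$. She plays a sequence that is eventually equal to her winning $i$. For each $j$, $\rho(i,j,\bar X)$ is false and depends on finitely many bits. So (i) and (ii) hold.
- Her opponent moves last. Then $x_1,\ldots,x_k$ converge to $\bar X$ along $S_k$, and every $i$ has a $j$ with $\rho(i,j,\bar X)$. If (i) holds with value $i$, then $j_n\le j$ infinitely often on $S_{k+1}$. So (ii) fails.

This proves hardness, with or without the bound on $|D_n|$.

For the upper bound, growing structures and sequences can be coded by reals, and the truth of a conditional is arithmetical in these codes. I claim that the innermost quantifier block is arithmetical as well. By negating if necessary and using disjunctive normal form, it suffices to consider
$$\exists\bar x\,(\alpha_1\wedge\dots\wedge\alpha_p\wedge\neg\gamma_1\wedge\dots\wedge\neg\gamma_q),$$
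where the $\alpha_i$ and $\gamma_l$ are conditionals. For a tuple $\bar d$ from $D_n$, let $e_n(\bar d)$ be the largest error of an $\alpha_i$ (0 if $p=0$), and let $e_n^l(\bar d)$ be the error of $\gamma_l$. The formula holds iff

- $\min_{\bar d}e_n(\bar d)$ is negligible, and
- for each $l$ there is a $j$ such that, for every $m$, infinitely many $n$ have a $\bar d$ with $e_n(\bar d)\le\beta^{-m}$ and $e_n^l(\bar d)>\beta^{-j}$.

Necessity is clear. For sufficiency, choose a different such $n$ for each pair $(l,m)$, use the corresponding $\bar d$ there, and use a minimizer of $e_n$ at all other $n$. Both conditions are arithmetical.

Validity of a $\Sigma_k$ sentence is therefore expressed by a universal quantifier over structures, followed by $k-1$ further alternating quantifiers over reals and an arithmetical condition. So it is $\Pi^1_k$. Both reductions are uniform in $k$, which gives the claim about second-order arithmetic. ∎
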